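# Complete Enumeration Is Conditionally Optimal for Exact Maximum Entropy Sampling

Claude

*Autonomous unpublished manuscript*

Maximum entropy sampling asks for the $s\times s$ principal submatrix of greatest determinant in an $n\times n$ covariance matrix. Fix a rational ratio $s/n\in(0,1)$ and numbers $0<\gamma<\gamma'<1$. We prove that an exact algorithm running in time $\binom ns^{\gamma}$, up to polynomial factors, would solve maximum satisfiability with $\nu$ variables and $\nu^{2-\varepsilon}$ clauses of arbitrary length in time $O(2^{\gamma'\nu})$, for every $\varepsilon>0$. Thus complete enumeration has the optimal worst-case exponent, unless exhaustive search can be beaten exponentially for such formulas. The same holds for cardinality-constrained minimization and, with $2^n$ in place of $\binom ns$, for unconstrained maximization. The matrices used are close to the identity and have entries of at most $n$ bits. We also prove unconditionally that every positive definite matrix of order $n$ is, up to scale and an arbitrarily small error, the conditional covariance of $n$ sites given $2n^2$ stations in a planar squared-exponential field. The conditional lower bound therefore applies to the exact expansion of planar monitoring networks.

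*Subject classifications:* Analysis of algorithms: computational complexity. Programming: nonlinear combinatorial optimization. Statistics: maximum entropy sampling.

---

The designer of a monitoring network must often choose $s$ of $n$ possible sites. When the observations are jointly Gaussian with covariance matrix $A$, the most informative choice in the sense of Shewry and Wynn (1987) is a set $S$ that maximizes $\det(A[S])$. Ko, Lee and Queyranne (1995) proved this problem NP-hard and introduced branch-and-bound as an alternative to listing all $\binom ns$ designs. Much stronger bounds have followed (see Fampa and Lee 2022, 2025), as have polynomial algorithms for special matrices (Al-Thani and Lee 2023). Yet we know of no exact method that has been proved exponentially faster than enumeration on all inputs.

Existing hardness results do not explain this. The reduction of Ko, Lee and Queyranne starts from the stable set problem, which has long been solvable in far fewer than $2^n$ steps. That of Ohsaka (2024) starts from a subset sum problem, which needs only about $2^{n/2}$ steps (Horowitz and Sahni 1974). The parameterized hardness result of Koutis (2006) and the inapproximability result of Çivril and Magdon-Ismail (2013) do not determine the base of the exponential. Moreover, the Exponential Time Hypothesis was refuted in 2026 (see Brunner et al. 2026). Satisfiability with bounded clause length, and with it the stable set problem (Impagliazzo, Paturi and Zane 2001), can therefore be solved in subexponential time, at least with randomization. One might now hope for the same in maximum entropy sampling.

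We give evidence that not even $1.999^n$ is attainable. Our starting point is maximum satisfiability with clauses of unbounded length and almost quadratically many of them. To our knowledge, no algorithm for this problem, including the recent subexponential ones, improves on the base 2 of exhaustive search. We reduce it, with arbitrarily small loss in the exponent, to each of the three problems that Ko, Lee and Queyranne proved NP-hard.

Such a reduction can spend only about one index per Boolean variable, although a variable may occur in almost linearly many clauses. The obstacle is that selecting an index changes a Gram matrix by only rank one. We arrange the indices in small grids and guess how many are selected on each grid line. For suitable vectors, these counts freeze all entries of the Gram matrix except prescribed ones. The remaining entries hold many exact copies of one integer that encodes the selection. This device (Lemma 3) is the main new ingredient.

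The other ingredients have precedents. We shorten clauses as Schuler (2005) does, and re-encode groups of variables in the manner of Cygan et al. (2016). Packing many tests into one integer by Chinese remaindering, and then guessing that integer, comes from work on inner products by Williams (2018) and Chen (2020). Evaluating a program by a determinant goes back to Valiant (1979). The closest reduction for our problem is Ohsaka's, which uses a principal minor to test a single linear equation.

Section 1 fixes notation and states the complexity assumption. Section 2 contains the reduction. Section 3 shows that existing stations in the plane can induce any covariance matrix on the candidate sites, up to scale and a small error. Section 4 discusses the scope of the results.

## 1. DEFINITIONS AND NOTATION

Let $N=\{1,\dots,n\}$, and let $A$ be a rational symmetric positive definite matrix indexed by $N$. We write $A[S,S']$ for a submatrix and $A[S]$ for $A[S,S]$. Following Ko, Lee and Queyranne, $\mathbf P(\max,\|)$ and $\mathbf P(\min,\|)$ ask for a set $S$ of given size $s$ that maximizes or minimizes $\det(A[S])$. The problem $\mathbf P(\max,\cdot)$ is maximization over sets of all sizes. No indices are forced into $S$ until Section 3.

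We write $\log$ for the binary logarithm and $H$ for the binary entropy function. Thus
$$nH(\rho)-O(\log n)\le\log\binom n{\rho n}\le nH(\rho).$$

A *branching program* is an acyclic digraph with a start node and two terminals, labeled 0 and 1. Each nonterminal node queries a Boolean variable and has one outgoing arc for each answer. An assignment satisfies the program if it leads from the start to terminal 1. The *size* is the number of nonterminal nodes. A clause with $k$ literals is a program of size $k$.

For $0<\varepsilon<1$, we consider the following problem.

**MAX-SAT($\varepsilon$).** *Given $\nu$ Boolean variables and at most $\nu^{2-\varepsilon}$ constraints, each a clause of any length or a branching program of size at most $2^{\sqrt{\log\nu}}$, find the greatest number of constraints that can be satisfied simultaneously.*

**Hypothesis.** *There is no $\gamma<1$ such that, for every $\varepsilon$, MAX-SAT($\varepsilon$) can be solved in time $O(2^{\gamma\nu})$.*

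The Hypothesis holds, for example, if ordinary satisfiability with $\nu^{1.99}$ clauses requires time $2^{(1-o(1))\nu}$. It is unproved. We use it only to read our reductions as lower bounds.

## 2. COMPLEXITY

**Theorem 1.** *Fix $0<\gamma<1$ and a rational $0<\rho<1$. Suppose that one of the following holds, up to factors polynomial in the input size.*

i. *The problem $\mathbf P(\max,\|)$ with $s=\rho n$ can be solved exactly in time $\binom ns^\gamma$.*

ii. *The problem $\mathbf P(\min,\|)$ with $s=\rho n$ can be solved exactly in time $\binom ns^\gamma$.*

iii. *The problem $\mathbf P(\max,\cdot)$ can be solved exactly in time $2^{\gamma n}$.*

*Then, for every $\varepsilon$ and every $\gamma'>\gamma$, MAX-SAT($\varepsilon$) can be solved in time $O(2^{\gamma'\nu})$, and the Hypothesis is false. It suffices that the assumed algorithm handle matrices whose entries have at most $n$ bits and lie within $n^{-2}$ of those of the identity. If the assumed algorithm is randomized, so is the resulting one.*

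The proof rests on four lemmas. Throughout, $\varepsilon$, $\rho$ and a number $\delta>0$ are fixed, and $\nu$ is large.

**Lemma 1.** *In time $2^{o(\nu)}$, an instance of MAX-SAT($\varepsilon$) can be replaced by a list of instances whose greatest optimal value is the original optimal value. Each has the following properties.*

a. *It has $n\ge\nu$ variables, where $nH(\rho)\le(1+\delta)\nu$. The number $s=\rho n$ is an integer, and some optimal assignment has exactly $s$ ones.*

b. *It has at most $\nu^2$ constraints, all branching programs of size at most $m$, where $m=\Theta(2^{\sqrt{\log\nu}})$.*

c. *Put $D=2\lceil\log m\rceil+5$, $q=D^2$ and $b=q^D$. The variables are partitioned into blocks of size $b$, and the constraints into $T\le\nu^{1-\varepsilon+o(1)}$ batches. In each batch, at most one constraint queries a given block, and it queries only one variable of that block, possibly at several nodes.*

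Note that $m$ and $b$ are $\nu^{o(1)}$, and that $D\to\infty$.

**Proof.** Let $k=\lfloor2^{\sqrt{\log\nu}}\rfloor$. We may assume that no clause repeats a variable. While some clause has more than $k$ literals, branch. In the first branch, keep only its first $k$ literals. In the second, fix the corresponding variables so that these literals are false, and simplify. Fixed variables are retained as dummies.

Neither branch increases the optimal value, and one of them preserves it. A path of the branching tree has at most $\nu^2$ steps of the first kind and $\nu/k$ of the second. Hence there are at most $(\nu^2+\nu+1)^{\nu/k}=2^{o(\nu)}$ leaves.

At a leaf, every constraint is a program of size at most $k$. At most $\nu/k$ variables occur in more than $k^2\nu^{1-\varepsilon}$ constraints. Branch on all their values.

Next choose a constant $a$ such that $\rho a$ is an integer and
$$a':=\left\lfloor\log\binom a{\rho a}\right\rfloor\ge\frac{aH(\rho)}{1+\delta/2}.$$
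Fix a map $\{0,1\}^a\to\{0,1\}^{a'}$ whose restriction to the words with $\rho a$ ones is onto. Split the variables into groups of size $a'$, padding the last group, and express each group through $a$ new variables by this map. Each query becomes a decision tree with fewer than $2^a$ nonterminal nodes, so we may take $m=2^ak$. The optimal value is unchanged and is attained with a fraction $\rho$ of ones. Each new variable occurs in at most $\Delta=\lceil ak^2\nu^{1-\varepsilon}\rceil$ constraints.

Color the variables greedily with $m\Delta+1$ colors so that variables in a common constraint have different colors. Cut each color class into blocks of size $b$, padding with dummies. Add dummy blocks until $a$ divides the number of blocks. The number of variables added is $o(\nu)$ and is a multiple of $a$, so a fraction $\rho$ of them can be set to one. This gives property a.

Finally, each constraint shares a block with at most $mb\Delta$ others. A greedy coloring of the constraints gives $T\le mb\Delta+1$ batches. ∎

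Fix one instance from the list, and identify an assignment with the set $S\subseteq N$ of its ones. Identify each block $Q$ with the grid $\{0,\dots,q-1\}^D$, whose coordinates are indexed by the *directions* $\kappa=0,\dots,D-1$. Let $p^{Q,j}$ be the point of $Q$ queried by batch $j$, or any point of $Q$ if there is none.

Let $\pi_1,\dots,\pi_T$ be the first $T$ primes exceeding $\nu^2$. Let $P$ be their product, so that $\log P=O(T\log\nu)$, and put $\Gamma=2b4^DP$. For $0\le y<q$, let $g_{Q\kappa}(y)$ be the unique integer in
$$[\,\Gamma^{1+yq^\kappa},\ \Gamma^{1+yq^\kappa}+P\,)$$
whose residue modulo each $\pi_j$ is 1 if $y=p^{Q,j}_\kappa$ and 0 otherwise. Define
$$\xi_Q(S):=\sum_{p\in S\cap Q}\ \prod_\kappa g_{Q\kappa}(p_\kappa)^2 .$$
Modulo $\pi_j$, this number is the value of the variable $p^{Q,j}$. Also,
$$0\le\xi_Q(S)\le b4^D\Gamma^{2(D+b)}\le2^{\nu^{1-\varepsilon+o(1)}}.\tag{1}$$

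Let $\mathcal I$ consist of an index $0$, of *level* 0, and of the pairs $(Q,l)$ with $1\le l\le m$, of level $l$. Let $e_0$ be the unit vector of the index 0. Let $\Xi=\Xi(S)$ be the diagonal matrix on $\mathcal I$ with entry 1 at $0$ and entry $\xi_Q(S)$ at $(Q,l)$.

**Lemma 2.** *We can compute in polynomial time a matrix $W$ and a vector $\alpha$, indexed by $\mathcal I$ and with integer entries in $[0,P)$, having the following properties. An entry of $W$ is zero unless its row has greater level than its column. The number*
$$\Phi(S):=\alpha^\top\Xi(I-W\Xi)^{-1}e_0$$
*is an integer between $0$ and $2^{\nu^{1-\varepsilon+o(1)}}$. Its remainder modulo $\pi_j$ is the number of constraints of batch $j$ satisfied by $S$.*

**Proof.** Number the nonterminal nodes of each program $1,2,\dots$ so that arcs lead to smaller numbers or to terminals. Let $y_l$ be the label of the terminal reached from node $l$. Suppose that node $l$ queries $x$, and that $y',y''$ are the corresponding labels for its 0-successor and 1-successor. Put $z_l=x(y''-y')$, so that $y_l=y'+z_l$.

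By induction, $y_l$ is a fixed integer combination of $z_0:=1$ and $z_1,\dots,z_l$. Hence $z_l$ is $x$ times a fixed integer combination of $z_0,\dots,z_{l-1}$.

Give node $l$ the index $(Q,l)$, where $Q$ contains the variable it queries. Within batch $j$, distinct nodes receive distinct indices. Collect their values and $z_0$ in a vector $z$, with zeros at the unused indices. Then
$$z=\Xi_j(W_jz+e_0).$$
Here $W_j$ is a fixed integer matrix with the required zero pattern, and $\Xi_j$ is $\Xi$ with each $\xi_Q$ replaced by the value of $p^{Q,j}$. For a fixed integer vector $\alpha_j$, the number of satisfied constraints in the batch is
$$\alpha_j^\top z=\sum_{r=0}^m\alpha_j^\top\Xi_j(W_j\Xi_j)^re_0 .$$

Choose $W\equiv W_j$ and $\alpha\equiv\alpha_j$ modulo $\pi_j$ for every $j$. We have $\Xi\equiv\Xi_j$ modulo $\pi_j$, and $\Phi=\sum_{r=0}^m\alpha^\top\Xi(W\Xi)^re_0$. So $\Phi$ is congruent to the count for batch $j$, which is less than $\pi_j$. The bound on $\Phi$ follows from (1), since $m=\nu^{o(1)}$. ∎

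A *line* of direction $\kappa$ is a set of $q$ points of a block that differ only in coordinate $\kappa$. A *profile* $h$ assigns an integer $h_L\in[0,q]$ to every line $L$, so that the values on the lines of direction 0 add up to $s$. A set $S$ *has profile $h$* if $|S\cap L|=h_L$ for all $L$. There are $Dn/q=n/D$ lines, so the number of profiles is at most
$$(q+1)^{n/D}=2^{o(\nu)}.\tag{2}$$

We now define a matrix $V$ with columns indexed by $N$. It has an all-ones row, named $*$. It has a *check* row $(Q,\lambda)$ for each block $Q$ and direction $\lambda$. It has two *port* rows $i^+,i^-$ for each $i\in\mathcal I$. The rows $0^+$ and $0^-$ are zero. A check or port row $u$ belonging to block $Q$ vanishes outside $Q$, and for $p\in Q$,
$$V[u,p]:=\prod_\kappa g_{Q\kappa}(p_\kappa)^{c(u,\kappa)} .$$
The exponents are as follows.

- For $u=(Q,\lambda)$, the exponent $c(u,\kappa)$ is $0$ if $\kappa=\lambda$, is $1$ if $\kappa\equiv\lambda+1\pmod D$, and is $-1$ otherwise.
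- Every port has exponent 1 in the directions $0,1,2$.
- Associate with the other $2\lceil\log m\rceil+2$ directions the following sets $J_\kappa\subseteq\{1,\dots,m\}$: the empty set, the whole set and, for each binary digit of $l-1$, the two sets on which that digit is 0 and 1. In such a direction, the ports $(Q,l)^+$ and $(Q,l)^-$ have exponents 2 and 0 if $l\in J_\kappa$, and exponents 0 and 2 otherwise.

Row $(Q,\lambda)$ is constant on each line $L\subseteq Q$ of direction $\lambda$. Call this constant $\phi_L$. Let $V_S$ consist of the columns of $V$ indexed by $S$.

**Lemma 3.** *For each profile $h$, we can compute in polynomial time a symmetric rational matrix $C_h$ such that $Y=Y(S):=V_SV_S^\top-C_h$ has the following properties for all $S\subseteq N$.*

a. *$Y[*,*]=|S|-s$. For each check row $u=(Q,\lambda)$, with sums over the lines of $Q$ of direction $\lambda$,*
$$Y[*,u]=\sum_L\phi_L(|S\cap L|-h_L),\qquad Y[u,u]=\sum_L\phi_L^2(|S\cap L|-h_L).$$

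b. *If $S$ has profile $h$, then $Y$ vanishes outside its principal submatrix on the ports. With the $+$ ports listed first, that submatrix is $\begin{pmatrix}0&\Xi\\ \Xi&0\end{pmatrix}$.*

c. *If $S$ does not have profile $h$, then $|Y[*,u]|\ge2^{-D-1}\Gamma^{-2b}$ for some check row $u$.*

**Proof.** Fix a block $Q$, and regard $*$ as having all exponents zero. Let $u$ be a row of $Q$, and let $v$ be $*$ or a row of $Q$, possibly equal to $u$. We claim that, unless $\{u,v\}$ is a pair $\{i^+,i^-\}$, some direction $\kappa$ has $c(u,\kappa)+c(v,\kappa)=0$. There are four cases.

- If $v=u$ or $v=*$, use a zero exponent of $u$. Every row has one.
- For ports of different levels $l,l'$, all four patterns of membership of $l,l'$ occur among the sets $J_\kappa$. One pattern makes both exponents zero.
- For distinct checks $(Q,\lambda)$ and $(Q,\lambda')$, we may assume by symmetry that $\lambda'\not\equiv\lambda+1$, because $D\ge3$. In direction $\lambda+1$ the exponents are $1$ and $-1$.
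- For a port and a check $(Q,\lambda)$, take $\kappa\in\{0,1,2\}$ different from $\lambda$ and $\lambda+1$ modulo $D$.

In each case $V[u,p]V[v,p]$ is constant along the lines of direction $\kappa$. Thus the $(u,v)$ entry of $V_SV_S^\top$ is a fixed linear combination of the numbers $|S\cap L|$. Let $C_h[u,v]=C_h[v,u]$ be the same combination of the numbers $h_L$. Put $C_h[*,*]=s$ and $C_h[0^+,0^-]=C_h[0^-,0^+]=-1$, and let all remaining entries be zero.

For the excluded pairs, the exponents add to 2 in every direction, so the entry of $V_SV_S^\top$ is $\xi_Q(S)$. Rows of different blocks have disjoint supports. Properties a and b follow.

For property c, choose $u=(Q,\lambda)$ such that some line of $Q$ of direction $\lambda$ has the wrong count. For the line $L$ of this direction through $p$, the number $\phi_L$ is within a factor $2^D$ of $\Gamma^{e(L)}$, where
$$e(L)=\sum_{\kappa\ne\lambda}c(u,\kappa)(1+p_\kappa q^\kappa),\qquad |e(L)|\le2b.$$
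These integers are distinct. Indeed, if $\kappa\ne\lambda$ is the first coordinate in which two lines differ, then $q^{\kappa+1}$ does not divide the difference of their exponents.

Let $e$ be the greatest exponent of a line with the wrong count. That line contributes at least $2^{-D}\Gamma^e$ to $Y[*,u]$ in absolute value. The others together contribute at most $b2^D\Gamma^{e-1}\le2^{-D-1}\Gamma^e$. ∎

The estimates above provide an integer $R$, with $\log R\le\nu^{1-\varepsilon+o(1)}$, that bounds all of the following in absolute value: the dimensions of $V$, the number $2^{D+1}\Gamma^{2b}$, every $\Phi(S)$, and every entry of $W$, $\alpha$, $V$, $C_h$ and $Y(S)$, for all $h$ and $S$.

Given a profile $h$ and an integer $0\le t\le R$, call $S$ a *hit* if it has profile $h$ and $\Phi(S)=t$. Every hit has $s$ elements.

**Lemma 4.** *Given $h$, $t$ and $\sigma\in\{1,-1\}$, we can compute in polynomial time a symmetric positive definite matrix $A$ of order $n$ such that*
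$$\sigma\det(A[S])>\sigma\det(A[S'])$$
*whenever $S$ is a hit, $S'$ is not, and either $\sigma=1$ or $|S'|=s$. The entries of $A$ have at most $n$ bits and lie within $n^{-2}$ of those of the identity.*

**Proof.** In this proof, $O(\cdot)$ hides a factor bounded by a fixed power of $R$. Let $\theta=R^{-K}$, where $K$ is a sufficiently large absolute integer constant, and let $\eta=\theta^4$. Let $G$ be the diagonal matrix on $\mathcal I$ with entry $\eta^l$ at the indices of level $l$. Put
$$\hat W=GWG^{-1},\qquad\hat\alpha=\eta^mG^{-1}(\alpha-te_0).$$
The entries of $\hat W$ are $O(\eta)$, and those of $\hat\alpha$ are $O(1)$.

Let $Z$ be the symmetric block diagonal matrix, indexed by the rows of $V$, that equals $\theta$ on $*$, equals $\sigma\theta^2I$ on the checks, and on the ports equals
$$\begin{pmatrix}\eta\,e_0e_0^\top&-\hat W\\-\hat W^\top&\sigma\eta\,\hat\alpha\hat\alpha^\top\end{pmatrix}.$$
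Let $\Lambda$ be the diagonal matrix of order $n$ with
$$\Lambda[p,p]=(1+\theta/2)^{-1}\prod_{L\ni p}(1+\sigma\theta^2\phi_L^2/2)^{-1},$$
and define
$$A':=\Lambda\bigl(I+V^\top(I-ZC_h)^{-1}ZV\bigr)\Lambda .$$
This matrix is symmetric, because $(I-ZC_h)^{-1}Z=\sum_{r\ge0}(ZC_h)^rZ$. Also $A'=I+O(\theta)$.

By Sylvester's determinant identity,
$$\det\bigl(I+V_S^\top(I-ZC_h)^{-1}ZV_S\bigr)=\frac{\det(I+ZY)}{\det(I-ZC_h)} .$$
Write $y=|S|-s$. Up to an additive constant independent of $S$, the number $\ln\det(A'[S])$ therefore equals
$$\Psi(S):=\ln\det(I+ZY)-2y\ln(1+\theta/2)-2\sum_L(|S\cap L|-h_L)\ln(1+\sigma\theta^2\phi_L^2/2).$$

First suppose that $S$ has profile $h$. The last two terms of $\Psi$ vanish, and Lemma 3b gives
$$\det(I+ZY)=\det\begin{pmatrix}I-\hat W\Xi&\eta\,e_0e_0^\top\Xi\\ \sigma\eta\,\hat\alpha\hat\alpha^\top\Xi&I-\hat W^\top\Xi\end{pmatrix}.$$
When the indices are ordered by level, both diagonal blocks are triangular with unit diagonal. Since $G$ commutes with $\Xi$, $Ge_0=e_0$, and row 0 of $W$ is zero,
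$$\hat\alpha^\top\Xi(I-\hat W\Xi)^{-1}e_0=\eta^m(\Phi(S)-t).$$
By transposition, $e_0^\top\Xi(I-\hat W^\top\Xi)^{-1}\hat\alpha$ has the same value. Taking a Schur complement and using the formula for a rank-one update, we obtain
$$\Psi(S)=\ln\bigl(1-\sigma\eta^{2m+2}(\Phi(S)-t)^2\bigr).$$
So $\Psi(S)=0$ if $S$ is a hit. Otherwise $1\le(\Phi(S)-t)^2\le R^2$, and
$$\sigma\Psi(S)\le-\eta^{2m+2}/2.\tag{3}$$

Now suppose that $S$ does not have profile $h$. The port block of $Z$ is $O(\theta^4)$. Expanding $\ln\det(I+ZY)$ in traces of powers of $ZY$ gives, with sums over the check rows,
$$\ln\det(I+ZY)=\ln(1+\theta y)+\sigma\theta^2\sum_uY[u,u]-\sigma\theta^3\sum_uY[*,u]^2+O(\theta^4).$$
By Lemma 3a, the last term of $\Psi$ cancels the second term here, up to $O(\theta^4)$. Hence
$$\Psi(S)=\ln(1+\theta y)-2y\ln(1+\theta/2)-\sigma\theta^3\sum_uY[*,u]^2+O(\theta^4).$$
If $y=0$, Lemma 3c yields $\sigma\Psi(S)\le-\theta^3/R^2+O(\theta^4)$. If $y\ne0$ and $\sigma=1$, then
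$$\Psi(S)=-\theta^2(2y^2-y)/4+O(\theta^3)\le-\theta^2/4+O(\theta^3).$$
For large $K$, inequality (3) holds in both cases.

The rational matrix $A'$ can be computed exactly in polynomial time. Obtain $A$ by rounding its entries symmetrically to binary fractions, with error at most $\eta^{2m+3}$. This takes $O(m\log R)$ bits per entry, now with an absolute implied constant, and $m\log R=o(n)$. All matrices between $A$ and $A'$ are $I+O(\theta)$. They are therefore positive definite, and rounding changes each log-determinant by $O(\eta^{2m+3})$. This is too little to close the gap in (3). ∎

**Proof of Theorem 1.** In case iii, take $\rho=1/2$. Choose $\delta$ with $\gamma(1+\delta)<\gamma'$, and apply Lemma 1. Put $\sigma=-1$ in case ii, and $\sigma=1$ otherwise.

For every instance on the list, every profile $h$ and every integer $0\le t\le R$, run the assumed algorithm on the matrix of Lemma 4. Count the constraints of that instance satisfied by the returned set. Report the greatest count found, which cannot exceed the original optimal value.

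Some instance on the list has an assignment $S^*$ of size $s$ that attains the original optimal value. Consider the call in which $h$ is the profile of $S^*$ and $t=\Phi(S^*)$. A hit exists, so by Lemma 4 the returned set $S$ is a hit. Then $\Phi(S)=\Phi(S^*)$, and by Lemma 2 the two sets satisfy equally many constraints. The reported count is thus correct. If the algorithm is randomized, only this one call needs to succeed.

By Lemma 1, (2) and the bound on $R$, there are $2^{o(\nu)}$ calls. Up to a polynomial factor, each takes time at most $2^{\gamma nH(\rho)}\le2^{\gamma(1+\delta)\nu}$. The total is $O(2^{\gamma'\nu})$. ∎

## 3. NETWORK EXPANSION

One might object that the matrices of Section 2 do not come from a spatial model. Consider, then, a Gaussian field in the plane with the squared-exponential covariance
$$C(z,z')=\exp(-\|z-z'\|^2/2).$$
Let $F$ be a set of existing stations and $E$ a set of $n$ candidate sites, all given by rational coordinates. The *planar expansion problem* asks for an $s$-element set $S\subseteq E$ maximizing $\det(C[F\cup S])$. This determinant is $\det(C[F])$ times the principal minor on $S$ of the conditional covariance matrix
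$$B(F,E)=C[E]-C[E,F]\,C[F]^{-1}C[F,E].$$

Emmerich, Pereverdieva and Deutz (2026) prove NP-hardness in the plane for a different kernel-based criterion, using a geometric stable set problem. The next theorem transfers an arbitrary instance of our problem to the plane without changing $n$ or $s$.

**Theorem 2.** *Given a rational symmetric positive definite matrix $A$ of order $n$ and a rational $0<\tau<1$, we can compute in polynomial time disjoint sets $E,F\subset\mathbf Q^2$, with $|E|=n$ and $|F|=2n^2$, such that for some $\beta>0$,*
$$(1-\tau)\beta A\preceq B(F,E)\preceq(1+\tau)\beta A.$$

The proof uses the interpolation lattices of Chung and Yao (1977). It also uses the principle that a smooth kernel on tightly clustered points is governed by polynomial interpolation (see Barthelmé and Usevich 2021). We prove the form of this principle that we need.

**Proof.** Here $O(\cdot)$ hides a factor whose logarithm is polynomial in the input size of $A$. Small parameters are assumed to lie below the reciprocal of such a factor. The interpolation and Gram matrices inverted below are small perturbations of nonsingular rational matrices of polynomial size, so their inverses obey bounds of this kind.

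*The lattice.* Put $p(a,b)=(a+b,ab)$. For $c=0,\dots,2n$, let $\ell_c(u,v)=c^2-cu+v$, so that
$$\ell_c(p(a,b))=(c-a)(c-b).$$
Let $d=2n-1$, and let $\Pi$ be the space of bivariate polynomials of degree at most $d$. The *nodes* $p(a,b)$, for integers $0\le a<b\le2n$, number $\binom{2n+1}2=\dim\Pi$. They have the Lagrange basis
$$L_{ab}=\prod_{c\ne a,b}\frac{\ell_c}{(c-a)(c-b)}.$$

Below, $i$ ranges over $1,\dots,n$ and $j$ over $n+1,\dots,2n$. The stations are all nodes except the $n$ nodes $p(0,j)$, so there are $2n^2$ of them. The candidate sites are $z_i=p(i,-1)$. Note that $\ell_c(z_i)=0$ exactly when $c=i$.

For a power series $f=\sum_{\mathbf k}f_{\mathbf k}z^{\mathbf k}$, in multi-index notation, define
$$\|f\|_*^2=\sum_{|\mathbf k|=d}\mathbf k!\,f_{\mathbf k}^2.$$
The degree-$d$ part of $L_{0j}$ is a nonzero multiple of $\prod_{c\ne0,j}(v-cu)$. Evaluation at the points $(1,j)$ shows that these $n$ forms are independent. Thus the Gram matrix $M_0$ of the $L_{0j}$ under $\|\cdot\|_*$ is positive definite.

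*Moving the stations.* Move each station $p(i,j)$ to $p(i+\mu r_{ij},j)$, where $\mu$ is small and the numbers $r_{ij}=O(1)$ will be chosen below. The nodes still admit unique interpolation from $\Pi$. Let $f_j$ be the new Lagrange polynomial of $p(0,j)$. The $f_j$ form a basis for the polynomials in $\Pi$ that vanish at all stations, and
$$f_j=L_{0j}+\mu f_j'+O(\mu^2).$$

Differentiate the interpolation conditions at $\mu=0$. The polynomial $f_j'$ vanishes at the unmoved nodes. It also vanishes at $p(i,j')$ for $j'\ne j$, because that station moves along the line $\ell_{j'}=0$, on which $L_{0j}$ is zero. Along the line $\ell_j=0$ we have
$$L_{0j}(p(y,j))=\prod_{c\ne0,j}(1-y/c),$$
which has a simple zero at $y=i$. So $f_j'(p(i,j))$ is $r_{ij}$ times a fixed nonzero rational number, and $f_j'=\sum_if_j'(p(i,j))L_{ij}$.

Now $L_{0j}(z_i)=0$, and $L_{i'j}(z_i)\ne0$ exactly when $i'=i$. Consequently,
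$$U[i,j]:=f_j(z_i)=\mu\,w_{ij}r_{ij}+O(\mu^2),$$
where the $w_{ij}$ are nonzero rationals, independent of the $r_{ij}$ and computable in polynomial time.

We can therefore prescribe the matrix $U_0=(w_{ij}r_{ij})$. Let $A=XX^\top$ and $M_0=X_0X_0^\top$ be Cholesky factorizations. Take $U_0$ to be a rational approximation of $XX_0^\top$, accurate enough that
$$\|U_0M_0^{-1}U_0^\top-A\|_2\le\tau\lambda_{\min}(A)/2.\tag{4}$$
Polynomially many bits suffice. If $M$ is the Gram matrix of the $f_j$ under $\|\cdot\|_*$, then
$$B_*:=UM^{-1}U^\top=\mu^2\bigl(U_0M_0^{-1}U_0^\top+O(\mu)\bigr).\tag{5}$$

*Shrinking the configuration.* Obtain $E$ and $F$ by multiplying the sites and the moved stations by $\omega=\mu^3$. We have
$$C(\omega z,\omega z')=\omega^{2d}\,e^{-\omega^2\|z\|^2/2}\,e^{-\omega^2\|z'\|^2/2}\sum_{\mathbf k}\omega^{2(|\mathbf k|-d)}\frac{z^{\mathbf k}z'^{\mathbf k}}{\mathbf k!}.$$
The sum is the reproducing kernel for the norm
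$$\|f\|_\omega^2=\sum_{\mathbf k}\mathbf k!\,\omega^{2(d-|\mathbf k|)}f_{\mathbf k}^2.$$
Let $B_\omega$ be the conditional covariance of the sites given the stations under this kernel. For a unit vector $x$, the number $(x^\top B_\omega x)^{1/2}$ is the maximum of $\sum_ix_if(z_i)$ over all $f$ that vanish at the stations and satisfy $\|f\|_\omega\le1$. The number $(x^\top B_*x)^{1/2}$ is the same maximum over $f\in\Pi$ that vanish at the stations and satisfy $\|f\|_*\le1$.

A feasible $f$ for the second maximum has coefficients $O(1)$, so $\|f\|_\omega\le1+O(\omega)$.

Conversely, let $f$ be feasible for the first maximum. By the Cauchy–Schwarz inequality, its terms of degree greater than $d$ contribute at most $\omega e^{\|z\|^2/2}=O(\omega)$ at any site or station $z$. Delete these terms. Then subtract a combination of Lagrange polynomials, with coefficients $O(\omega)$, to restore the zeros at the stations. The result $\tilde f\in\Pi$ satisfies $\|\tilde f\|_*\le1+O(\omega)$ and $\tilde f(z_i)=f(z_i)+O(\omega)$.

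The two maxima thus differ by $O(\omega)$, and $B_\omega=B_*+O(\omega)$. The exponential factors at the stations cancel in the Schur complement, and those at the sites are $1+O(\omega^2)$. By (5),
$$B(F,E)=\omega^{2d}\mu^2\bigl(U_0M_0^{-1}U_0^\top+O(\mu)\bigr).$$
A rational $\mu$ of polynomial length makes the last error at most $\tau\lambda_{\min}(A)/2$ in norm. Together with (4), this proves the theorem with $\beta=\omega^{2d}\mu^2$. ∎

**Corollary.** *The problem $\mathbf P(\max,\|)$ reduces in polynomial time to the planar expansion problem with the same $n$ and $s$. Under the Hypothesis, for every rational $0<\rho<1$ and every $\gamma<1$, planar expansion with $s=\rho n$ cannot be solved exactly in time $\binom ns^\gamma$ times a polynomial in the input size.*

**Proof.** By Theorem 2, each principal minor of $B(F,E)$ of order $s$, divided by $\beta^s\det(A[S])$, lies between $(1-\tau)^n$ and $(1+\tau)^n$. The principal minors of $A$ are rationals of polynomial size. Hence some $\tau$ of polynomial length preserves every strict inequality between those of order $s$. An optimal expansion is then optimal for $A$, and Theorem 1 applies. ∎

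## 4. REMARKS

The problem $\mathbf P(\max,\cdot)$ is that of finding the most probable set of a determinantal point process. Theorem 1 also covers D-optimal selection of observations in the presence of prior information, through a connection noted by Li et al. (2024). For our matrices, $M=2A-I$ is positive definite, and
$$\det(A[S])=2^{-s}\det(M)\det\Bigl(M^{-1}+\sum_{i\in S}e_ie_i^\top\Bigr).$$

Our results concern exact optimization in the worst case. The entropy gap in Lemma 4 can be as small as $2^{-n^{1-\varepsilon+o(1)}}$. The stations of Theorem 2 are tightly clustered, specified to polynomially many bits, and observed without noise. Neither theorem excludes faster algorithms that work to a fixed tolerance, and neither conflicts with the success of branch-and-bound on real data. We have not treated design sizes $s=o(n)$.

We also do not know whether the number of clauses in Theorem 1 can be raised from $\nu^{2-\varepsilon}$ to an arbitrary polynomial. The present argument stops at the quadratic threshold because it enumerates the possible values of $\Phi$.
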